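\documentclass[12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}[section]
\newcommand{\res}{\operatorname{res}}
\newcommand{\prox}{\operatorname{prox}}

\begin{document}

\title{Optimal-rate distributed proximal gradient algorithm for non-smooth non-convex optimization over unknown networks without uniform connectivity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This note considers agents that minimize an average of smooth non-convex costs plus a non-smooth regularizer over a time-varying undirected network. Let $M(t)$ count how many times the network has mixed in the first $t$ communication rounds. We give a distributed proximal gradient algorithm whose squared stationarity residual is $O(L\Delta/M(t))$ on every network, where $L$ is the smoothness constant and $\Delta$ is the initial gap. The network may be disconnected for arbitrarily long periods. The agents know neither their number nor any network parameter, and their identifiers can be drawn at random. A message holds $O(\log^2t)$ vectors, whatever the network size. Gradients may be unbounded and the regularizer may be non-convex. A lower bound shows that the rate is optimal up to an absolute constant for every growth pattern of $M(t)$. If the network has a uniform but unknown mixing time $\tau$, two vectors per message suffice for the rate $O(\tau L\Delta/t)$.
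\end{abstract}

\section{Introduction}
Sparse estimation, learning and constrained control over networks lead to objectives made of private smooth costs and a shared non-smooth term. The links of such networks often change in ways that the agents cannot predict. In mobile networks, for example, the times between contacts have heavy tails \cite{mobility}. It is therefore desirable that an algorithm need no information about the network and advance as fast as the network actually mixes.

The centralized problem is well understood. Proximal gradient methods find critical points even for non-convex regularizers \cite{palm} and tolerate summable errors \cite{gu}. Their squared residual after $T$ steps is $O(L\Delta/T)$, and no first-order method has a better dimension-free rate \cite{carmon}.

For time-varying networks, \cite{next} proved asymptotic convergence using gradient tracking and diminishing step-sizes. Jiang, Zeng, Sun and Chen \cite{jiang} analyzed a proximal gradient method with the multi-step consensus of \cite{chen}. Their method uses no network parameter. Assuming uniform connectivity, a convex regularizer and bounded (sub)gradients, they proved an $O(1/T)$ bound on the mean squared step length after $T$ iterations. This is $O(t^{-1/2})$ after $t$ rounds. Methods tuned to the network are faster. The rate $O(1/t)$ holds for a network-dependent step-size \cite{sonata}, and sharper constants are known for fixed graphs \cite{xin}. Suppose that there is no regularizer and that every round contracts disagreement by a known factor $\beta$. Huang and Yuan \cite{huang} showed that the optimal rate is then $L\Delta/((1-\beta)t)$ up to logarithmic factors. All these bounds are governed by the worst window of time, as are the bounds in expectation for random networks in \cite{koloskova}. Adaptive methods such as \cite{adaptive} treat convex problems on fixed graphs.

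Consensus alone needs no bound on the intercommunication intervals \cite{moreau}. Optimization is harder, because agents must decide when to take the next step, and a group that is cut off from the rest sees only local agreement. Waiting for every local gradient requires messages that grow with the network. With short messages and an unknown diameter, even confirming a broadcast is slower than the broadcast by a factor polynomial in the network size \cite{yu}. The algorithm of this paper never waits for confirmation.

The paper makes the following contributions.
\begin{itemize}
\item We improve the main theorem of \cite{jiang} to the rate $O(L\Delta/M(t))$ with an absolute constant, still without any network parameter. Uniform connectivity, the lower bound on the weights, the (sub)gradient bounds and the convexity of the regularizer are all removed. To our knowledge, this is the first method for this problem that attains such a rate on every network with a number of vectors per message independent of the network size. Compared with \cite{sonata,huang}, the worst-case mixing time is replaced by the average mixing time $t/M(t)$, which need not be known or bounded.
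\item For uniformly connected networks, a variant with two vectors per message attains the rate $O(\tau L\Delta/t)$ without knowing $\tau$. We also prove lower bounds that match both rates, even for algorithms that know the network in advance.
\end{itemize}

Several ingredients come from earlier work. Gradient tracking is taken from \cite{next}, speculative execution with rollback from \cite{jefferson}, and the snapshot rule from \cite{laiyang}. Checking progress at many time scales is familiar from interactive coding \cite{schulman}. Rollback with a known diameter bound was used for slowly varying networks in \cite{slow}. The new parts are a solver that stays correct whichever steps the agents choose to communicate about, and rules for this choice that lose only a constant factor.

Section \ref{sec:pre} collects the preliminaries. Section \ref{sec:solver} states the problem and the algorithm, and Section \ref{sec:main} contains the analysis. Section \ref{sec:ex} gives examples and Section \ref{sec:con} concludes.

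\section{Preliminaries}\label{sec:pre}
\subsection{Mathematical notations \& graph theory}
The norm $\|\cdot\|$ is Euclidean, and $J$ is the $m\times m$ matrix with all elements equal to $1/m$. In round $t=1,2,\dots$, the $m\ge2$ agents communicate over an undirected graph with a symmetric doubly stochastic weight matrix $A(t)=[a_{ij}(t)]$. Agents $i\ne j$ are neighbors if $a_{ij}(t)>0$. For an interval $[s,u]$ of rounds, let $\Phi(u,s)=A(u)\cdots A(s)$.

The interval is an \emph{epoch} if all elements of $\Phi(u,s)$ are at least $1/(2m)$. It is \emph{connected} if the union of its graphs is connected. We write $M(t)$ and $C(t)$ for the largest numbers of disjoint epochs and of disjoint connected intervals in $[1,t]$, respectively. An interval that contains an epoch is itself an epoch, so the $M(t)$ epochs may be taken consecutive. The network has \emph{mixing time} $\tau$ if every interval of $\tau$ rounds is an epoch.

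\begin{proposition}\label{prop:epoch}
\begin{itemize}
\item[(a)] During an epoch, information that is forwarded in every round travels from any agent to all agents. The iteration $y_i\leftarrow\sum_ja_{ij}(t)y_j$ at least halves $\max_{i,j}\|y_i-y_j\|$.
\item[(b)] Suppose that all diagonal elements and all positive elements of the matrices are at least $\eta>0$. Then $\lfloor C(t)/\nu\rfloor\le M(t)\le C(t)$, where $\nu=\lceil4m^2\eta^{-1}\ln(2m)\rceil$.
\end{itemize}
\end{proposition}
\begin{proof}
(a) A positive element of $\Phi$ gives a time-respecting path. Also, $\Phi=(J+P)/2$ for a stochastic matrix $P$, and $P$ does not increase the diameter.

(b) Epochs are connected by (a). It is proved in \cite{noot} that, under the stated weight bound, a connected interval of any length satisfies $\|\Phi-J\|_2^2\le1-\eta/(2m^2)$. Hence $\nu$ such intervals give $\|\Phi-J\|_2\le1/(2m)$.
\end{proof}

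The networks of \cite{jiang} satisfy the weight bound and are connected over every $B$ rounds, so they have mixing time $\nu B$. If $\|A(t)-J\|_2\le\beta$ for all $t$, as in \cite{huang}, one can take $\tau=\lceil\ln(2m)/(1-\beta)\rceil$.

\subsection{Proximal Operator}
For a proper lower semicontinuous function $h:\mathbb R^n\to(-\infty,\infty]$ and $\alpha>0$, let $\prox_{\alpha,h}(u)$ be a minimizer of $h(z)+\|z-u\|^2/(2\alpha)$. If there are several, all agents use the same selection. Let $\hat\partial$ and $\partial$ be the Fr\'echet and limiting subdifferentials \cite{rw}. For convex functions both equal the usual subdifferential. By Fermat's rule,
\begin{equation}\label{eq:fermat}
z=\prox_{\alpha,h}(u)\quad\Longrightarrow\quad(u-z)/\alpha\in\hat\partial h(z).
\end{equation}

\section{Problem Description and Distributed Solver}\label{sec:solver}
The agents solve
\begin{equation}\label{eq:prob}
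\min_{x\in\mathbb R^n}f(x)=g(x)+h(x),\qquad g=\frac1m\sum_{i=1}^mg_i,
\end{equation}
where $g_i$ is private to agent $i$. Stationarity is measured by $\res(x)=\operatorname{dist}(0,\hat\partial f(x))$.

\begin{assumption}\label{as:f}
\begin{itemize}
\item[(a)] Each $g_i$ has an $L$-Lipschitz gradient.
\item[(b)] The function $h$ is proper and lower semicontinuous.
\item[(c)] The common initial point $x_0$ satisfies $f(x_0)-\inf f\le\Delta$ for some $\Delta\in(0,\infty)$.
\end{itemize}
\end{assumption}

\begin{assumption}\label{as:net}
The matrices $A(t)$ are symmetric and doubly stochastic. In round $t$, each agent broadcasts one message, and receives its neighbors' messages with the weights $a_{ij}(t)$. The agents have distinct identifiers $\mathrm{id}_i$.
\end{assumption}

Independent uniform numbers in $[0,1]$ are valid identifiers with probability one. Apart from its identifier, agent $i$ uses only $\nabla g_i$, the proximal operator, $x_0$, $L$ and the round number. The step-size is $\alpha=1/(2L)$. The proximal points exist because $h\ge\inf f-g$ makes the proximal objective coercive.

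\emph{Leader.} Agent $i$ starts with the label $(\|\nabla g_i(x_0)\|,\mathrm{id}_i)$ and acts as leader while it keeps this label. Labels are attached to all messages and compared lexicographically. Messages with a smaller label are ignored. An agent that receives a larger label adopts the largest one, skips the rest of the round, and returns to the initial state described below.

Only the run with the largest label matters. The first component of that label is
\[
G=\max_i\|\nabla g_i(x_0)\|.
\]
We describe this run, and regard agents that have not yet joined it as silent and in the initial state. All agents have joined by the end of the first epoch.

\emph{Entries.} The leader builds a tree of tentative steps, called entries. It creates one entry per round, named by the round number. Entry $b$ carries two vectors $x^b,v^b$ and a radius $r^b$. The root is entry $0$, with $(x^0,v^0,r^0)=(x_0,0,G)$. A child $c$ of $b$ is specified by $v^c$, which is an estimate of $\nabla g(x^b)$. Its other data are
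\begin{subequations}\label{eq:step}
\begin{align}
z^c&=\prox_{\alpha,h}(x^b-\alpha v^c),\\
x^c&=\begin{cases}z^c,&\text{if }L\|z^c-x^b\|\ge r^b,\\x^b,&\text{otherwise},\end{cases}\\
r^c&=r^b/4+L\|x^c-x^b\|,\qquad \rho^c=r^b/4+3L\|z^c-x^b\|.
\end{align}
\end{subequations}

\emph{Local state.} Agent $i$ holds a \emph{chain}, that is, a path in the tree starting at the root. For each entry $b$ of its chain it keeps a \emph{record} with the following contents:
\begin{itemize}
\item the name $b$ and a tracking vector $y_i^b$;
\item the largest child $c_i^b$ of $b$ that the agent has heard of ($0$ if none), with that child's vector $v$;
\item a flag, raised if the agent knows that this child was rejected.
\end{itemize}
We say that the record \emph{names} $c_i^b$. A new record names no child and is not flagged. Initially the chain is $\{0\}$ and $y_i^0=\nabla g_i(x_0)$.

Let $\ell(t)=\lfloor\log_2t\rfloor+1$. In round $t$ the agent also has \emph{pointers} $p_i^d$, $0\le d<\ell(t)$, each of which is an entry of its chain. In the initial state they equal $0$. The \emph{periods} of pointer $d$ are the intervals $[q2^d,(q+1)2^d)$, $q\ge1$.

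\emph{Round $t$ at agent $i$.}
\begin{enumerate}
\item Set every pointer whose period begins at $t$ to the last entry of the chain. Choose a subset $S_i$ of the chain by Rule A or Rule B below. Broadcast the pointers and the records of the entries in $S_i$.

\item For $b\in S_i$, let $N_i^b$ be the set of neighbors that also sent a record of $b$. Update
\begin{equation}\label{eq:mix}
y_i^b\leftarrow y_i^b+\sum_{j\in N_i^b}a_{ij}(t)(y_j^b-y_i^b).
\end{equation}

\item Go through $b\in S_i$ in increasing order, skipping deleted entries. Let $c$ be the largest of $c_i^b$ and $c_j^b$, $j\in N_i^b$. If $c>c_i^b$, store $c$ and $v^c$ in the record of $b$, lower its flag, and \emph{test} $c$ as follows. From the vectors broadcast in step 1, compute
\begin{equation}\label{eq:snap}
\tilde y_i^c=y_i^b+\sum_{j\in N_i^b:\ c_j^b\ne c}a_{ij}(t)(y_j^b-y_i^b).
\end{equation}
If $\|\tilde y_i^c-v^c\|>r^b/4$, \emph{reject} $c$ and raise the flag. Otherwise \emph{accept} $c$: delete all entries after $b$, append $c$, and open its record with
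\begin{equation}\label{eq:track}
y_i^c=\tilde y_i^c+\nabla g_i(x^c)-\nabla g_i(x^b).
\end{equation}
Whether or not $c$ was new, raise the flag in the record of $b$ if some received record of $b$ names $c$ and is flagged.

\item (Leader only.) Let $b$ be the first entry of the chain with a flagged record, or the last entry if there is none. Create entry $t$ as a child of $b$, with $v^t=y_i^b$. Store it in the record of $b$, lower the flag, and accept it with $\tilde y_i^t=y_i^b$.

\item Replace each $p_i^d$ by the largest entry of the chain that exceeds neither $p_i^d$ nor any received $p_j^d$.
\end{enumerate}

\emph{Rule A.} For each of the entries $0,p_i^0,\dots,p_i^{\ell(t)-1}$, the set $S_i$ contains that entry and the next $\ell(t)-1$ entries of the chain, as far as they exist.

\emph{Rule B.} Take $S_i=\{p_i^{D_i}\}$, where $D_i=0$ initially. Whenever pointer $d$ has the same value at the ends of two consecutive periods, set $D_i\leftarrow\max\{D_i,d\}$.

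\emph{Output.} When asked for accuracy $\epsilon$, an agent returns $z^c$ for the first non-root entry $c$ of its chain with $\rho^c\le\epsilon$, or $x_0$ if there is none. The run itself does not depend on $\epsilon$.

\begin{remark}
A record consists of two vectors, two integers not exceeding $t$, and one bit. Besides the label and the $\ell(t)$ pointers, a message holds at most $\ell(t)(\ell(t)+1)$ records under Rule A and one record under Rule B. An agent accepts at most one entry per round. It therefore evaluates at most one gradient and one proximal point per round.
\end{remark}

\section{Main Result}\label{sec:main}
Assumptions \ref{as:f} and \ref{as:net} hold throughout this section. An entry is \emph{final} at a given time if it lies on the chains of all agents. We first show that, for any choice of the sets $S_i$, the final entries form a run of an inexact centralized proximal gradient method.

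\begin{lemma}\label{lem:final}
An agent tests each entry at most once, and never regains a deleted entry. A final entry remains final. If it is not the root, it is the last child ever created for its parent.
\end{lemma}
\begin{proof}
The record of the root is opened once. If agent $i$ opens the record of $b$ at most once, then it tests each child of $b$ at most once, because $c_i^b$ only increases. The first claim follows by induction on the depth.

Let $c$ be final. Every non-root entry on the path to $c$ has been accepted by all agents. By the first claim none of these entries is ever rejected, so no record naming one of them is ever flagged. Each non-root entry of the leader's chain is the newest child of its parent, and the leader creates another child of that parent only after a flag. Thus no entry on the path to $c$ ever has a newer sibling. An agent deletes an entry only when it accepts a newer sibling of that entry or of one of its ancestors. So $c$ is never deleted.
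\end{proof}

Let $K(t)$ be the number of non-root entries that are final at the end of round $t$. It is non-decreasing. Denote the successive final entries by $b_0=0,b_1,b_2,\dots$, and the data of $b_k$ by $x_k,v_k,r_k,z_k,\rho_k$. The last final entry is called the \emph{frontier}.

\begin{lemma}\label{lem:inexact}
Every tracking vector satisfies $\|y_i^b-v^b\|\le r^b$. For every final entry $b_k$ with $k\ge1$,
\begin{equation}\label{eq:err}
\|v_k-\nabla g(x_{k-1})\|\le r_{k-1}/4.
\end{equation}
\end{lemma}
\begin{proof}
At the root, the first claim holds initially by the definition of $G$. When a child $c$ of $b$ is accepted, the test and \eqref{eq:track} give
\[
\|y_i^c-v^c\|\le r^b/4+L\|x^c-x^b\|=r^c.
\]
The update \eqref{eq:mix} takes convex combinations and so preserves the bound.

Now let $b=b_{k-1}$ and $c=b_k$, and let $\hat y_i^b$ be the value with which agent $i$ opened its record of $b$. We claim that $\tilde y_i^c-\hat y_i^b$ is the sum of the terms $a_{ij}(t)(y_j^b-y_i^b)$ over exactly those pairs $(j,t)$ for which
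\begin{equation}\label{eq:sym}
\text{$i$ and $j$ both sent a record of $b$ in round $t$, and neither record named $c$.}
\end{equation}
Suppose that $i$ is not the leader and accepts $c$ in round $t_i$. By Lemma \ref{lem:final}, it never deletes $b$, and $c$ is the largest child of $b$. Hence no record used in its update of $y_i^b$ before round $t_i$ names $c$, since otherwise it would have tested $c$ earlier. In round $t_i$, formula \eqref{eq:snap} omits exactly the records that name $c$. After round $t_i$, its own record names $c$. For the leader, $\tilde y_i^c$ includes all terms up to round $c$, when no record sent names $c$. In all later rounds its own record names $c$. This proves the claim.

Condition \eqref{eq:sym} is symmetric in $i$ and $j$, and the terms are antisymmetric. Therefore $\sum_i\tilde y_i^c=\sum_i\hat y_i^b$. At the root we have $\frac1m\sum_i\hat y_i^0=\nabla g(x_0)$. Induction using \eqref{eq:track} now gives
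\[
\frac1m\sum_i\tilde y_i^{c}=\nabla g(x_{k-1}),\qquad\frac1m\sum_i\hat y_i^{c}=\nabla g(x_k).
\]
Every $\tilde y_i^c$ is within $r_{k-1}/4$ of $v_k$, and so is their mean.
\end{proof}

Let $k_0$ be the smallest non-negative integer with $4^{-k_0}G\le\sqrt{L\Delta}$. The initial gradients enter our bounds only through this logarithmic quantity.

\begin{proposition}\label{prop:sum}
Along the final entries, $f(x_k)$ is non-increasing, $\res(z_k)\le\rho_k$, and
\[
\sum_{k\ge1}\|x_k-x_{k-1}\|^2\le\frac{4\Delta}L,\qquad\sum_{k>k_0}\rho_k^2\le200L\Delta.
\]
\end{proposition}
\begin{proof}
By \eqref{eq:fermat}, $\nabla g(z_k)-v_k-2L(z_k-x_{k-1})\in\hat\partial f(z_k)$. By \eqref{eq:err} and smoothness, this vector has norm at most $\rho_k$.

Put $\delta_k=L\|x_k-x_{k-1}\|$. If $\delta_k>0$, then $x_k=z_k$ and $r_{k-1}\le\delta_k$. Comparing the proximal objective at $x_k$ and $x_{k-1}$ gives
\[
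h(x_k)+\langle v_k,x_k-x_{k-1}\rangle+\delta_k^2/L\le h(x_{k-1}).
\]
Add the inequality $g(x_k)\le g(x_{k-1})+\langle\nabla g(x_{k-1}),x_k-x_{k-1}\rangle+\delta_k^2/(2L)$ and use \eqref{eq:err} to obtain
\[
f(x_k)\le f(x_{k-1})-\frac{\delta_k^2}{2L}+\frac{r_{k-1}\delta_k}{4L}\le f(x_{k-1})-\frac{\delta_k^2}{4L}.
\]
This also holds when $\delta_k=0$. Thus $\sum_k\delta_k^2\le4L\Delta$.

By \eqref{eq:step}, $r_k=4^{-k}G+\sum_{s=1}^k4^{s-k}\delta_s$. The triangle inequality in $\ell_2$ yields
\[
\Big(\sum_{k\ge k_0}r_k^2\Big)^{1/2}\le\frac4{\sqrt{15}}\sqrt{L\Delta}+\frac43\cdot2\sqrt{L\Delta}\le3.7\sqrt{L\Delta}.
\]
The number $L\|z_k-x_{k-1}\|$ either equals $\delta_k$ or is less than $r_{k-1}$. Hence $\rho_k\le\frac{13}4\max\{r_{k-1},\delta_k\}$, and
\[
\sum_{k>k_0}\rho_k^2\le\frac{169}{16}(3.7^2+4)L\Delta\le200L\Delta.\qedhere
\]
\end{proof}

It remains to bound $K(t)$ from below. In the next two lemmas, the epochs are understood to begin after all agents have joined the run. The first lemma says that the frontier advances if everyone communicates about it.

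\begin{lemma}\label{lem:live}
Let $b$ be final at the start of six consecutive epochs. If $b\in S_i$ for every agent $i$ in every round of these epochs, then $b$ has a final child at their end.
\end{lemma}
\begin{proof}
In these rounds, \eqref{eq:mix} for entry $b$ is the full iteration with $A(t)$. By Lemma \ref{lem:inexact} and Proposition \ref{prop:epoch}(a), after three epochs the convex hull $H$ of the vectors $y_i^b$ has diameter at most $2r^b/8=r^b/4$. All later values of $y_i^b$, and all later vectors \eqref{eq:snap} computed from them, lie in $H$. Thus a child of $b$ created after the third epoch passes every test and is never replaced.

If such a child is created in the fourth or fifth epoch, it reaches all agents by the end of the sixth epoch and becomes final.

Otherwise, let $c$ be the newest child of $b$ at the end of the third epoch. It exists because the leader's chain contains $b$ and ends with the entry just created. By the end of the fourth epoch every agent has accepted or rejected $c$. If one had rejected it, the flag would reach the leader by the end of the fifth epoch. The leader's records before $b$ name final entries and are not flagged. So the leader would create a new child of $b$, contrary to our assumption. Hence all agents accepted $c$. None has deleted it, since $b$ is final and $c$ has no newer sibling.
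\end{proof}

The second lemma shows that one integer per message suffices to locate the frontier, however far the chains have diverged.

\begin{lemma}\label{lem:pointer}
Let $b$ be the frontier at the start of a period of pointer $d$. Once two disjoint epochs have elapsed inside this period, $p_i^d=b$ for all $i$ until the period ends.
\end{lemma}
\begin{proof}
Within the period the pointers do not increase. They never fall below $b$, since they start at $b$ or above and $b$ stays on every chain.

Let $e$ be the smallest starting value. Let $u$ be the last round of the first of the two epochs, and let $p$ be the leader's pointer at the end of round $u$. By Proposition \ref{prop:epoch}(a), $p\le e$. By Lemma \ref{lem:final}, entry $p$ has been on the leader's chain from its creation through round $u$. Hence every entry with a name in $[p,u]$ is $p$ or a descendant of $p$. This includes the last entries of all chains at the start of the period. So $p$ was final at that time, which gives $p=b$. The second epoch carries this value to all agents.
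\end{proof}

We can now bound the number of steps on which the agents have reached exact and permanent consensus.

\begin{theorem}\label{th:cons}
\begin{itemize}
\item[(a)] Under Rule A, $K(t)\ge(M(t)-8)/24$ for every network and every $t$.
\item[(b)] Under Rule B, $K(t)\ge t/(64\tau)-2$ for every network with mixing time $\tau$ and every $t$.
\end{itemize}
\end{theorem}
\begin{proof}
Call an interval $[s,u]$ \emph{idle} if $K(u)=K(s-1)$.

(a) Assume $M(t)>8$ and take $M(t)$ consecutive epochs in $[1,t]$. Discard the first, and form $Q=\lfloor(M(t)-1)/8\rfloor$ disjoint groups of eight consecutive epochs. At most $K(t)$ groups are not idle. Consider an idle group $[s,u]$, and let $b_k$ be its frontier. There are two cases.

Suppose first that $\ell(s)<\ell(u)$. If $k<\ell(s)$, Rule A selects $b_k$ throughout the group, as one of the first $\ell(s)$ entries of every chain. This contradicts Lemma \ref{lem:live}. So $1\le\ell(s)\le k\le K(t)$. Disjoint groups of this kind have different values of $\ell(s)$, and hence there are at most $K(t)$ of them.

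Suppose next that $\ell(s)=\ell(u)=l$. Let $I$ be the shortest period of any pointer that contains the group. Then $I\subseteq[2^{l-1},2^l)$, and $I$ has length $2^d$ with $1\le d<l$. The group contains both middle rounds of $I$, so different groups give different periods.

Let $b_{k'}$ be the frontier at the start of $I$. By Lemma \ref{lem:pointer}, all agents have $p_i^d=b_{k'}$ during the last six epochs of the group. If $k<k'+l$, Rule A selects $b_k$ throughout these epochs, again contradicting Lemma \ref{lem:live}. So $K$ increases by at least $l$ during $I\cap[1,t]$.

Let $K_l$ be the increase of $K$ during $[2^{l-1},2^l)\cap[1,t]$. The periods of one pointer are disjoint, so at most $K_l/l$ of them arise in this way. There are fewer than $l$ choices of $d$. Thus at most $K_l$ idle groups have $\ell(s)=\ell(u)=l$, and $\sum_lK_l=K(t)$.

Altogether $Q\le3K(t)$. Since $Q\ge(M(t)-8)/8$, part (a) follows.

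(b) Let $W=2^w$ satisfy $8\tau\le W<16\tau$. For $d\ge w$, every period of pointer $d$ begins after all agents have joined and contains eight consecutive epochs. By Lemma \ref{lem:pointer}, pointer $d$ has equal values at the ends of two consecutive periods exactly when the first of them is idle. This happens at all agents simultaneously. In particular, once some $D_i$ is at least $w$, all $D_i$ are equal.

We claim that no period of length $4W$ is idle. Otherwise, let $I=[s,s+4W)$ be the first such period. No earlier period of length at least $4W$ is idle, so $D_i\le w+1$ throughout $I$. The first quarter of $I$ is idle, which all agents detect at the end of the second quarter. Thus in round $s+2W$ all $D_i$ have a common value $D\in\{w,w+1\}$.

A period of pointer $D$ begins in that round and is contained in $I$. The value $D$ can increase only at the end of a longer period, so it is constant during this one. After two epochs the pointer marks the frontier, by Lemma \ref{lem:pointer}. After six more the frontier has advanced, by Lemma \ref{lem:live}. This contradiction proves the claim.

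The interval $[1,t]$ contains at least $t/(4W)-2$ periods of length $4W$, and (b) follows.
\end{proof}

Convergence to critical points therefore requires only that the network keep mixing.

\begin{theorem}\label{th:crit}
Under Rule A, suppose that $M(t)\to\infty$. Then there are infinitely many final entries, $\res(z_k)\to0$, and every cluster point $\bar z$ of $(z_k)$ satisfies $0\in\partial f(\bar z)$. Under the weight bound of Proposition \ref{prop:epoch}(b), the hypothesis holds if and only if the edges that appear infinitely often form a connected graph.
\end{theorem}
\begin{proof}
Theorem \ref{th:cons}(a) and Proposition \ref{prop:sum} give $K(t)\to\infty$ and $\res(z_k)\le\rho_k\to0$. Along a subsequence with $z_k\to\bar z$, it follows from \eqref{eq:step} and \eqref{eq:err} that $x_{k-1}\to\bar z$ and $v_k\to\nabla g(\bar z)$. Lower semicontinuity gives $f(\bar z)\le f(x_0)<\infty$. Comparing the proximal objective at $z_k$ and $\bar z$ gives $\limsup h(z_k)\le h(\bar z)$. Hence $f(z_k)\to f(\bar z)$, and $0\in\partial f(\bar z)$ by the definition of the limiting subdifferential.

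Finally, $C(t)\to\infty$ exactly when the infinitely recurring edges form a connected graph. The last claim thus follows from Proposition \ref{prop:epoch}(b).
\end{proof}

The following theorem gives the convergence rate and is the main result. When $K(t)>k_0$, put
\[
R(t)=\frac1{K(t)-k_0}\sum_{k=k_0+1}^{K(t)}\rho_k^2.
\]
By Proposition \ref{prop:sum}, $R(t)$ bounds the mean of $\res(z_k)^2$ over these indices. All these points are held by every agent at the end of round $t$.

\begin{theorem}\label{th:rate}
Let Assumptions \ref{as:f} and \ref{as:net} hold.
\begin{itemize}
\item[(a)] Under Rule A, on every network,
\[
R(t)\le\frac{9600\,L\Delta}{M(t)}\qquad\text{whenever }M(t)\ge48k_0+16.
\]
\item[(b)] Under Rule B, on every network with mixing time $\tau$,
\[
R(t)\le\frac{25600\,\tau L\Delta}{t}\qquad\text{whenever }t\ge128\tau(k_0+2).
\]
\end{itemize}
In either case, once the bound applies and is at most $\epsilon^2$, all agents return the same point $\hat x$ for accuracy $\epsilon$. It satisfies $\res(\hat x)\le\epsilon$ and never changes afterwards.
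\end{theorem}
\begin{proof}
Theorem \ref{th:cons} gives $K(t)-k_0\ge M(t)/48$ in case (a), and $K(t)-k_0\ge t/(128\tau)$ in case (b). The bounds follow from Proposition \ref{prop:sum}.

If $R(t)\le\epsilon^2$, some final entry has $\rho_k\le\epsilon$. The final entries are a permanent initial segment of every chain. So every agent returns $z_k$ for the smallest such $k$, and $\res(z_k)\le\epsilon$.
\end{proof}

\begin{remark}
Accuracy $\epsilon$ is thus reached after $O(1+L\Delta/\epsilon^2+\log(1+G/\sqrt{L\Delta}))$ epochs under Rule A, and after $\tau$ times as many rounds under Rule B. As in \cite{jiang}, the agents are not told when this has happened. Unlike \cite{jiang}, the method uses identifiers and a common initial point, and it may store $O(t)$ vectors. On a network that mixes at a constant and known speed, we do not improve the order of the rate in \cite{huang}, and tuned methods need fewer gradient evaluations.
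\end{remark}

We finish with lower bounds, obtained by the chain-splitting argument used in \cite{huang}. Take $h=0$ and $x_0=0$. An algorithm is \emph{zero-respecting} if a coordinate of a point queried or returned by an agent can be nonzero only when it was nonzero in an earlier gradient available to that agent. A gradient is available if the agent evaluated it or could have received it along a time-respecting path. Message length, local computation and knowledge of the network are unrestricted. Our algorithm and that of \cite{jiang} belong to this class.

\begin{lemma}[\cite{carmon}]\label{lem:chain}
There is an absolute constant $\kappa$ with the following property. For each $N\ge1$ there are smooth functions $\psi_1,\dots,\psi_N$ on $\mathbb R^N$, with sum $F$, such that:
\begin{itemize}
\item[(a)] $\psi_1$ depends only on coordinate $1$. For $j\ge2$, $\psi_j$ depends only on coordinates $j-1$ and $j$, and its gradient vanishes where coordinate $j-1$ is zero.
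\item[(b)] The sum of any subset of these functions has a $\kappa$-Lipschitz gradient.
\item[(c)] $F(0)-\inf F\le12N$, and $\|\nabla F\|\ge1$ wherever coordinate $N$ is zero.
\end{itemize}
\end{lemma}
The $\psi_j$ are the summands of the chain function of \cite{carmon}. Part (b) holds for all subsets because their Hessians are tridiagonal with uniformly bounded elements.

\begin{theorem}\label{th:lower}
Let $c_0=1/(144\kappa)$ and $L,\Delta,\epsilon>0$. For each network below there is a problem, in a suitable dimension, that satisfies Assumption \ref{as:f} and on which a zero-respecting algorithm can return a point with $\res\le\epsilon$ by round $t$ only if the stated inequality holds.
\begin{itemize}
\item[(a)] Let $A(t)=J$ on an arbitrary set of rounds and let $A(t)$ be the identity otherwise. Then $M(t)\ge c_0L\Delta/\epsilon^2-2$.
\item[(b)] For an arbitrary network, $C(t)\ge c_0L\Delta/(m^2\epsilon^2)-2$.
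\end{itemize}
\end{theorem}
\begin{proof}
In case (a), divide the agents into two teams of sizes $\lfloor m/2\rfloor$ and $\lceil m/2\rceil$, and put $\mu=3$. In case (b), make each agent a team, and put $\mu=m$. Set
\[
\sigma=\frac{2\mu\kappa\epsilon}L,\qquad N=\Big\lfloor\frac{L\Delta}{48\mu\kappa\epsilon^2}\Big\rfloor.
\]
There is nothing to prove if $N=0$. Otherwise, assign $\psi_1,\dots,\psi_N$ to the teams cyclically. For an agent $i$ in team $V$, define
\[
g_i(x)=2\epsilon\sigma\frac m{|V|}\sum_{j\text{ assigned to }V}\psi_j(x/\sigma).
\]
Since $m/|V|\le\mu$, each gradient is $L$-Lipschitz. Also $f(x)=2\epsilon\sigma F(x/\sigma)$, so the initial gap is at most $24\epsilon\sigma N\le\Delta$. A point with $\res\le\epsilon$ must have a nonzero coordinate $N$.

Let $T_j$ be the number of rounds completed when coordinate $j$ is first nonzero in a gradient. By Lemma \ref{lem:chain}(a), a gradient can introduce coordinate $j$ only at an agent that holds $\psi_j$. For $j\ge2$, that agent must already be able to use coordinate $j-1$. Tracing this coordinate back shows that the edges of rounds $T_{j-1}+1,\dots,T_j$ connect a holder of $\psi_{j-1}$ to a holder of $\psi_j$.

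Success by round $t$ requires $T_N\le t$. In case (a), each of these $N-1$ intervals contains a round with matrix $J$, so $M(t)\ge N-1$. In case (b), any $m-1$ consecutive ones form a connected interval, so $C(t)\ge\lfloor(N-1)/(m-1)\rfloor\ge N/(m-1)-1$. Substituting $N$ completes the proof.
\end{proof}

\begin{remark}
The networks in (a) realize every possible function $M(\cdot)$ and every mixing time $\tau$. So both rates in Theorem \ref{th:rate} are optimal in these parameters, among zero-respecting algorithms, up to absolute constants. Under the weight bound, part (b) and Proposition \ref{prop:epoch}(b) show more. On each individual network, the best dimension-free rate is $L\Delta/C(t)$ up to factors depending only on $m$ and $\eta$, and Rule A attains it.
\end{remark}

\section{Examples}\label{sec:ex}
The following comparisons are analytical, and no numerical experiments are reported. Let $m\ge4$ be even, and split the agents into two equal groups. In each round the network is either \emph{up}, with $A(t)=J$, or \emph{split}, with exact averaging inside each group. Then $M(t)$ is the number of up rounds. Every agent has neighbors in every round.

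(1) Growing outages: Let the network be up during $[4^l,2\cdot4^l)$ for $l\ge0$, and split otherwise. Then $M(t)\ge t/3$, so Rule A has rate $O(L\Delta/t)$. The longest outage before time $t$ has length of order $t$, so bounds based on the worst window give no convergence.

The algorithm of \cite{jiang} does fail on this network. Take $h=0$ and $x_0=0$, and give the two groups the costs $\sqrt{1+(x-1)^2}$ and $2\sqrt{1+(x+1)^2}$. For a step-size below $1/L=1/2$, the local gradient steps are contractions of $[-1,1]$ with fixed points $1$ and $-1$. The number of complete iterations in an outage tends to infinity. Hence the average iterate has the cluster point $0$, although $f'(0)=1/(2\sqrt2)$.

(2) Bounded outages: In each cycle of $2B$ rounds, let the network be up for the first $B$ rounds and split for the rest. This network is uniformly connected, and its mixing time is $B+1$. A bound in terms of the mixing time is of order $BL\Delta/t$. Rule A gives $O(L\Delta/t)$, independently of $B$.

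(3) Random outages: Let the gaps between up rounds be independent and identically distributed with finite mean $\bar\tau$. By the strong law of large numbers, $M(t)/t\to1/\bar\tau$. Rule A therefore has rate $O(\bar\tau L\Delta/t)$ almost surely, however heavy the tail of the gaps is.

\section{Conclusion}\label{sec:con}
Distributed non-smooth non-convex optimization needs neither uniform connectivity nor knowledge of the network. With messages of $O(\log^2t)$ vectors, the agents complete one proximal gradient iteration per constant number of epochs on every undirected time-varying network, which matches the lower bound. Two vectors per message suffice when the mixing time is bounded. It remains open whether a bounded number of vectors suffices on every network, and whether the same rate is possible for deterministic agents without identifiers.

\end{document}
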